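# Leapgrams: Randomized and Exact Top-K Substrings in Polylogarithmically Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Levelwise algorithms such as Apriori and Intergrams grow frequent patterns by one symbol per pass, so patterns of length $n$ cost about $n$ passes over the data. We show that polylogarithmically many passes suffice. Our randomized algorithm, *Leapgrams*, finds the exact $K$ most frequent byte strings of length at most $n$ in $O(\log^3 n)$ passes, counting $O(K)$ strings per pass. With $O(n^\delta K)$ strings per pass, for fixed $\delta>0$, it takes $O(\log^2 n)$ passes. These bounds hold for every dataset and every $K$. The algorithm never returns a wrong answer, and it reports failure with exponentially small probability. Its output contains the top-$k$ $n$-grams whenever $K$ is at least the overall rank of the $k$-th one. The same algorithm finds the $K$ most frequent itemsets of size at most $r$ over $d$ items in $O(\log^2 r)$ passes, counting $O(d^{1+\delta}K)$ itemsets per pass. Randomness is essential: for some $K$, a deterministic algorithm that sees the data only by counting $K\cdot\mathrm{poly}(n)$ chosen strings per pass needs $\Omega(n/\log n)$ passes. The results are asymptotic, and the constants are large.

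## 1 Introduction

This paper is about one wish: "*the number of times I read my dataset should barely depend on $n$*".

Curtin, Lu, Raff, and Ranade (2025) asked for the most frequent $n$-grams of a dataset at the speed of the disk. Their algorithm, Intergrams, reaches that speed within each pass, because it counts only the one-byte extensions of the best strings from the previous pass. But it makes $n-2$ passes. Once a pass runs at disk speed, the number of passes is the cost that remains.

That cost looks hard to avoid. Advancing $t$ bytes at once multiplies the number of candidates by $256^t$, and doubling the length by joining known strings squares it. For deterministic algorithms that work by counting candidates, we prove that the obstacle is real: nearly $n$ passes can be necessary (Proposition 2).

Our main result, Theorem 1, is that randomization removes the obstacle. **The $K$ most frequent byte strings of length at most $n$ can be found exactly, with high probability, in $O(\log^3 n)$ passes that count $O(K)$ strings each.** We need no Zipf law, no gap between counts, no random order of the data, and no bound on its size. We use only the fact that a string is never more frequent than its substrings. The result therefore also applies to Apriori's original task, frequent itemset mining.

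The idea is a dichotomy. There are only $K$ winning strings, so few strings can have many winning continuations. Random sampling recognizes those few, and each of them can be given a large budget for looking ahead. If instead a string has few winning continuations, then listing them lets later passes skip ahead cheaply. We show that every winning string can be cut into stretches of the second kind, and that each such stretch can be discovered through strings of the first kind.

## 2 Problem Formalization and Notation

Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters, and let $n\ge2$. For bytes, $\sigma=256$. Let $U$ be the set of strings of length at most $n$, including the empty string $\varepsilon$. We write $u[a:e]$ for letters $a+1,\dots,e$ of $u$. Logarithms are base 2 unless marked.

Given a dataset of sequences, a string can be scored by its total number of occurrences. It can also be scored by its *document frequency*, the number of sequences that contain it. Both scores are *antitone*:

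$$f(v)\ge f(w)\quad\text{whenever } v \text{ is a substring of } w .$$

Fix any antitone $f$. Rank $U$ by decreasing score, breaking ties first by increasing length and then lexicographically. For $1\le K\le|U|$, let $F$ be the $K$ best strings. A proper substring always outranks its superstring, so $F$ is closed under substrings. The **top-$K$ problem** is to output $F$ with its scores. If $F$ contains at least $k$ strings of length $n$, then it contains the top-$k$ $n$-grams.

A *counting algorithm* names a set of strings before each pass and learns their scores from that pass. It has no other access to the data. Intergrams is a counting algorithm, and so is ours. We allow $2z\sigma K$ strings per pass, for an integer oversampling factor $z\ge2$, and state bounds in terms of

$$\rho=\frac{\log(z\sigma n)}{\log z},\qquad h=2+\frac{\log K}{\log(z\sigma n)}\le n+2 .$$

For bytes and $z=2$, we have $\rho=O(\log n)$. For $z\ge(\sigma n)^\delta$ with $\delta>0$ fixed, $\rho=O(1)$.

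## 3 Related Work

The simplest counting algorithm is levelwise search (Agrawal and Srikant 1994; Mannila and Toivonen 1997), of which Intergrams is a version designed around the hardware. It spends one pass per symbol.

Stream summaries (Misra and Gries 1982) and hash-gramming (Raff and Nicholas 2018) use one or two passes. However, the memory they need for an exact answer depends on how much of the data is infrequent. Dinklage, Fischer, and Prezza (2024) study top-$K$ substrings in a stream, with approximate answers. For itemsets, Toivonen (1996) saves passes by sampling the data, at the risk of far more candidates than outputs. Geerts, Goethals, and Van den Bussche (2001) bound the number of future candidates, which tells Apriori when passes can safely be merged.

The closest work uses length doubling. Margaritis and Skiena (1995) studied the trade-off between rounds and substring queries for reconstructing a single string. They obtained logarithmically many rounds in the worst case with nearly quadratically many queries. Much better bounds are known for random strings (Tsur 2010). Bernardini et al. (2025) use doubling for private substring mining, also with quadratically many candidates. Guo, Holland, and Wu (2026) remove the quadratic cost by walking adaptively through tries; their aim is time and space, not few rounds of counting.

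Combining doubling with a standard tree search (Section 5) gives the best worst-case bound we know how to get from earlier ideas. We replace its factor $h$ by $\log h$. This is an asymptotic gain whenever $K$ is superpolynomial in $z\sigma n$, and it is what makes a polylogarithmic bound hold for all $K$.

| Method | Strings counted per pass | Passes |
|---|---|---|
| Levelwise search | $O(\sigma K)$ | $n$ |
| Doubling | $O(K^2+\sigma)$ | $O(\log n)$ |
| Doubling with tree search | $2z\sigma K$ | $O(\rho\,h\log n)$ |
| **Leapgrams** (randomized) | $2z\sigma K$ | $O(\rho\log h\log n)$ |

One ingredient is borrowed from size estimation: a node with many descendants can be recognized from a random sample of the descendants (see Cohen 1997). The difficulty here is that the descendants are not yet known.

## 4 Pass Limitations

Two lower bounds show what to aim for. All proofs are in the appendix.

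The first bound holds for arbitrary streaming algorithms. It encodes tree pointer chasing in strings and then applies pass elimination (Guha and McGregor 2008).

**Proposition 1.** *Fix $\gamma\ge1$. Let $n$ be sufficiently large and $n^3\le K\le2^{\sqrt n}$. Suppose a randomized streaming algorithm uses $K^\gamma$ bits of memory and, on every byte dataset, ends with the top-$K$ list for document frequency in memory with probability at least $2/3$. Then it makes $\Omega_\gamma(\log n)$ passes.*

The second shows that no deterministic choice of candidates can do much better than Intergrams in the worst case.

**Proposition 2.** *For every $n$ and $z\ge2$ there is a $K$ with the following property. Every deterministic counting algorithm that counts at most $zK$ strings per pass, and solves the top-$K$ problem for document frequency on all byte datasets, makes $\Omega(n/\log(zn))$ passes.*

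So a polylogarithmic number of passes is the right target, and a counting algorithm must be randomized to reach it.

## 5 Warmup: Searching a Large Candidate Set

A candidate set need not be counted in full. When a string falls out of the top $K$, all its extensions fall with it, so a few well-placed strings decide most of a trie.

**Lemma 1.** *Let $T\subseteq U$ be nonempty and closed under prefixes. A deterministic counting algorithm finds the best $\min(K,|T|)$ members of $T$ in at most $\max\{1,\lceil\log_z(|T|/K)\rceil\}$ passes, counting at most $2z\sigma K$ strings per pass.*

This gives the third row of the table. If a prefix-closed set of at most $K$ strings contains all members of $F$ of length at most $j$, then its pairwise concatenations contain those of length at most $2j$. Lemma 1 prunes these back to $K$ strings in $O(\rho h)$ passes.

More importantly, Lemma 1 lets us submit $K\cdot\mathrm{poly}(z\sigma n)$ candidates at a cost of $O(\rho)$ passes. We call this a *step*. It remains to find $F$ in few steps.

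## 6 Leapgrams: Skipping Intermediate $n$-grams

Let $q$ be the least power of two that is at least $\max\{z,\sigma(n+1)^5\}$, and put

$$H=1+\left\lfloor\tfrac16\log_qK\right\rfloor\le n .$$

The algorithm keeps a substring-closed set $C$ of at most $K$ strings. A step submits a set $Q$ and replaces $C$ by the best $K$ substrings of members of $C\cup Q$. Throughout, "the best $i$" means all of them if there are fewer than $i$, and strings longer than $n$ are discarded. A member of $F$ that has been submitted stays in $C$ forever.

**Guides.** A *guide* consists of a nonempty substring-closed set $V$ with $|V|\le K$ and a set of rules $(v,x)$, where $v\in V$ and $x\ne\varepsilon$. A *move* from a string $w$ appends $x$, for some rule $(v,x)$ such that $v$ is a suffix of $w$. We require that every $w\in U$ has at most $q^8$ moves.

Let $E_t(w)\subseteq U$ be the strings reachable from $w$ in exactly $t$ moves, so $|E_t(w)|\le q^{8t}$. The *distance* of $u$ is the least $L$ such that $u\in E_L(v)$ for some $v\in V$.

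The first guide has $V=\{\varepsilon\}$ and one rule $(\varepsilon,c)$ for each letter $c$. Under it, every distance is at most $n$. The algorithm runs in *phases*. Each phase uses one guide, and builds another that shortens the distance of every member of $F$ by a constant factor.

**Rich strings.** For $t\ge1$, call $w$ *$t$-rich* if

$$|E_t(w)\cap F|\ge q^{6(t-1)} .$$

This forces $t\le H$. The algorithm does not know $F$, so it detects rich strings by sampling.

At the start of a phase, set $R_1=U$. For $2\le t\le H$, draw a sample $R_t\subseteq U$ that contains each string with probability $q^{7-6t}$. Each sample is defined by a $\kappa$-wise independent hash function, with $\kappa=4\lceil\log|U|\rceil$.

To *probe $w$ at level $t$* is to submit $R_t\cap E_t(w)$. The *pool* $P_t$ consists of all prefixes of the best $\lfloor2Kq^{7-6t}\rfloor$ members of $C\cap R_t$. Hence

$$|P_t|\le Kq^{8-6t}. \tag{1}$$

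A probe at level $t$ costs roughly $q^{2t}$ candidates, while the pool has only roughly $Kq^{-6t}$ members. The spare factor $q^{4t}$ pays for leaps of $\Theta(t)$ moves.

**A step.** Let $Y_t$ be the set of strings reachable from $V$ in at most $t$ moves, so $|Y_t|\le2Kq^{8t}$. Let $\omega_t(y)$ be the number of members of $Y_t$ that end with $y$. One step performs all of the following at once, for all $1\le t\le H$.

- **Seed.** Probe every $v\in V$ at level 1. Also submit $cy$ for every $y\in C$ and every letter $c$.
- **Up.** Probe every $w\in P_t$ at every level from $t$ to $\min(2t,H)$.
- **Down.** If $t\ge2$, then for every $w\in P_t$, probe every member of $E_{\lfloor t/2\rfloor}(w)$ at level $\lceil t/2\rceil$.
- **Left.** For every $w\in P_t$ with $\omega_t(w)>0$, probe at level $t$ every $cy$ such that $c$ is a letter, $y$ ends with $w$, and $\omega_t(y)\ge\min\{q^{10t},\,\omega_t(w)/q^{4t}\}$.

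**Rebuilding the guide.** At the end of a phase, the new set $V$ is $C$. For $v\in C$ and $2\le t\le n$, let $A(v,t)$ be the best $q^{6(t-1)}$ members of $C\cap E_t(v)$, where $E_t$ refers to the old guide. Let $\pi(y)$ be the number of members of $A(v,t)$ that have prefix $y$. The list $A(v,t)$ contributes the rule $(y,x)$ whenever $y$ begins with $v$, $x\neq\varepsilon$, and

$$\pi(yx)\ge1,\qquad \pi\big((yx)^-\big)\ge\pi(y)/q^7. \tag{2}$$

Here $(yx)^-$ is $yx$ without its last letter. The old rules are then discarded.

> **Algorithm 1: Leapgrams**
>
> 1. Set $C\leftarrow\{\varepsilon\}$ and take the first guide.
> 2. Repeat for $J=\lfloor\log_{7/6}n\rfloor+1$ phases:
>    - Draw fresh samples.
>    - Repeat for $6\lceil\log H\rceil+7$ steps:
>      - Form $Q$ by Seed, Up, Down and Left.
>      - Let $T$ be the set of substrings of members of $C\cup Q$.
>      - If $|T|>Kq^{19}$, report failure.
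>      - Replace $C$ by the best $K$ members of $T$, using Lemma 1.
>    - Rebuild the guide.
> 3. Count all one-letter right extensions of members of $C$. Return $C$ if $|C|=K$ and no extension outside $C$ outranks a member of $C$. Otherwise report failure.

## 7 Theory: Pass Complexity

Randomness enters the analysis only once.

**Lemma 2.** *With probability at least $1-\sigma^{-n}$, the following hold in every phase, for all $t\le H$ and $w\in U$:*

*(a) $|R_t\cap F|\le2Kq^{7-6t}$;*

*(b) $|R_t\cap E_t(w)|\le q^{2t+8}$;*

*(c) if $w$ is $t$-rich, then $R_t\cap E_t(w)\cap F\neq\emptyset$.*

Lemmas 3–6 assume (a)–(c). First, every step fits the budget.

**Lemma 3.** *In every step, $|T|\le Kq^{19}$.*

Call $w$ *secured at level $t$* if it is a prefix of a member of $C\cap F\cap R_t$. Members of $F$ outrank all other strings, so by (a) a secured string stays in $P_t$ for the rest of the phase. By (c), probing a $t$-rich string at level $t$ secures it. The next lemma says that a secured string can be extended far to the left in a constant number of steps, as long as it stays rich.

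**Lemma 4.** *Suppose $w$ is secured at level $t$. Let $y^*$ be a suffix of a member of $Y_t$, and suppose that $y^*$ ends with $w$. If every suffix of $y^*$ longer than $w$ is $t$-rich, then $y^*$ is secured at level $t$ within four further steps.*

Now fix $u\in F$ at distance $L$. Let $u[0:e_0]\in V$, and let successive moves produce $u[0:e_1],\dots,u[0:e_L]=u$. Let $a_l$ be the least $a$ with $u[a:e_l]\in V$. Because $V$ is closed under substrings, $0=a_0\le a_1\le\dots\le a_L$. The rule applied at position $e_l$ reads nothing to the left of $a_l$, so

$$u[a:e_{l'}]\in E_{l'-l}\big(u[a:e_l]\big)\qquad\text{for } a\le a_l \text{ and } l\le l' . \tag{3}$$

For $1\le j\le L$, call a pair $(a,l)$ *poor for $j$* if $0\le l<j$, $0\le a\le a_l$, and $u[a:e_l]$ is not $(j-l)$-rich. At a poor pair, the guide spends more moves on the stretch from $e_l$ to $e_j$ than the number of winning continuations requires. The central lemma says that one phase always discovers such a stretch, or else the whole prefix.

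**Lemma 5.** *If no pair is poor for $j$, then $u[0:e_j]\in C$ at the end of the phase. Otherwise $u[a^*:e_j]\in C$ at the end of the phase, where $a^*$ is the largest $a$ in a pair that is poor for $j$.*

Since this holds for every $j$, the stretches can be chosen to tile $u$ from right to left.

**Lemma 6.** *The rebuilding procedure produces a valid guide. Every $u\in F$ at distance $L$ under the old guide is at distance at most $6L/7$ under the new one.*

**Theorem 1.** *Let $\sigma,n,z\ge2$ and $1\le K\le|U|$, and let $f$ be any antitone score. Leapgrams counts at most $2z\sigma K$ strings per pass and makes*

$$O(\rho\,\log h\,\log n)$$

*passes. With probability at least $1-\sigma^{-n}$ it returns the exact top-$K$ list, and otherwise it reports failure. It stores $O(\rho z\sigma K)$ strings with their scores, plus $\mathrm{poly}(n\log(z\sigma))$ bits. Its computation between passes takes time polynomial in $K,z,\sigma,n$.*

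For bytes, $z=2$ gives $O(\log^3n)$ passes, and $z=\lceil n^\delta\rceil$ gives $O(\log^2n)$ passes for fixed $\delta>0$. In the range of Proposition 1, the latter choice is optimal up to a factor $O(\log\log K)$ among all streaming algorithms with memory polynomial in $K$.

**Corollary 1 (top-$k$ $n$-grams).** *Suppose that, at each length, at most $W$ byte strings rank no later than the $k$-th best $n$-gram. Given $W$, Leapgrams finds the exact top-$k$ $n$-grams in $O(\log^3n)$ passes, counting $O(nW)$ strings per pass, with failure probability at most $256^{-n}$.*

Under the same hypothesis, keeping $W$ prefixes guarantees that Intergrams is exact. It then counts up to $256W$ strings in each pass after the first. Leapgrams thus counts $O(n)$ times as many strings at once, and $O(\log^3n)$ times as many in total. The hypothesis need not be trusted, since any output that contains $k$ strings of length $n$ contains the right ones.

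**Corollary 2 (itemsets).** *Fix $\delta>0$. Let $2\le r\le d$, and let $K$ be at most the number of itemsets of size at most $r$ over $d$ items. The $K$ most frequent of these itemsets can be found exactly in $O(\log^2r)$ passes, counting $O(d^{1+\delta}K)$ itemsets per pass, with failure probability at most $d^{-r}$.*

## 8 Conclusion

Levelwise search is much less sequential than it appears. For any antitone score on byte strings, a randomized algorithm finds the exact top $K$ in polylogarithmically many passes with $O(K)$ counters per pass. A deterministic counting algorithm with that budget can need nearly $n$ passes.

We have not implemented Leapgrams. Its constants and its work between passes are far too large for it to compete with Intergrams at values such as $n=6$. Two questions remain open: whether the factor $\log h$ can be removed, and whether the work between passes can be made nearly linear in $K$.

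## Appendix: Proofs

### Proof of Lemma 1

Call a counted string *alive* if it is among the best $K$ counted so far in this search, and *dead* otherwise. Dead strings stay dead. Call a member of $T$ *open* if it is uncounted and has no dead prefix.

The open strings form a subforest of the trie $T$. Each root is $\varepsilon$ or a child of an alive string, so there are at most $\sigma K$ roots.

Suppose $N$ strings are open. If $N\le zK$, count them all. Otherwise put $\lambda=N/(zK)$ and traverse the forest bottom-up. Whenever the remaining subtree of a node has at least $\lambda$ nodes, mark that node and cut the subtree off. At most $zK$ nodes are marked. Deleting just the marked nodes from the original forest leaves components with fewer than $\lambda$ nodes each. The top of each component is a root or a child of a marked node.

Count the roots, the marked nodes, and the open children of the marked nodes. These are at most $\sigma K+(\sigma+1)zK\le2z\sigma K$ strings. A string that is still open lies in a component whose top is alive. Hence at most $K\lambda=N/z$ strings remain open, which gives the pass bound.

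If a string is among the best $K$ of $T$, then so are all its prefixes, and none of them ever dies. When nothing is open, such a string has therefore been counted and is alive. ∎

### Proof of Lemma 2

For $t=1$ the claims are immediate. For $2\le t\le H$, embed $U$ in the field of size $2^{\lceil\log|U|\rceil}$ and hash with a uniformly random polynomial of degree less than $\kappa$. Let $R_t$ be the preimage of a fixed set of density $q^{7-6t}$. Such a set exists because $q^{6t-7}$ is a power of two that is at most $K$. The samples are independent of the phase's guide.

We use the following inequality of Bellare and Rompel (1994). Let $\kappa\ge4$ be even, and let $X$ be a sum of $\kappa$-wise independent variables in $[0,1]$, with mean $\mu$. Then for $\alpha>0$,

$$\Pr[|X-\mu|\ge\alpha]\le8\left(\frac{\kappa\mu+\kappa^2}{\alpha^2}\right)^{\kappa/2}.$$

Take $\alpha=\mu/2+8\kappa$. The right side is then at most $8\cdot8^{-\kappa/2}\le8|U|^{-6}$. Also $16\kappa\le64\sigma(n+1)\le q$. So for any fixed set, the size $X$ of its intersection with $R_t$ satisfies

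$$|X-\mu|<\mu/2+q/2$$

except with probability $8|U|^{-6}$. We apply this to three kinds of set.

- For $F$, we have $\mu=Kq^{7-6t}\ge q$. This gives (a).
- For $E_t(w)$, we have $\mu\le q^{2t+7}$. This gives (b).
- For $E_t(w)\cap F$ with $w$ a $t$-rich string, we have $\mu\ge q$. This gives (c).

There are $J\le3n$ phases, at most $n$ levels, and at most $3|U|$ sets per level. Since $|U|\ge3n$, the total failure probability is at most $72n^2|U|^{-5}\le1/|U|\le\sigma^{-n}$. ∎

### Proof of Lemma 3

We use (1) and (b).

Seed submits at most $Kq^{10}+\sigma K$ strings.

For each pair of levels, Up submits at most $Kq^{8-6t}\cdot q^{4t+8}\le Kq^{14}$ strings.

For each $t\ge2$, Down submits at most

$$Kq^{8-6t}\cdot q^{8\lfloor t/2\rfloor}\cdot q^{2\lceil t/2\rceil+8}\le Kq^{16-t}\le Kq^{14}$$

strings.

For Left, note that distinct strings of equal length are suffixes of disjoint subsets of $Y_t$. At each length, at most $2Kq^{-2t}$ strings $y$ therefore have $\omega_t(y)\ge q^{10t}$. Likewise, for each $w\in P_t$ with $\omega_t(w)>0$ and each length, at most $q^{4t}$ strings $y$ ending with $w$ have $\omega_t(y)\ge\omega_t(w)/q^{4t}$. So Left makes at most

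$$\sigma(n+1)\big(2Kq^{-2t}+Kq^{8-2t}\big)\le Kq^{9-2t}$$

probes at level $t$, and these submit at most $Kq^{17}$ strings.

Summing over the at most $n$ levels gives $|C\cup Q|\le Kq^{18}$. Each string has at most $(n+1)^2\le q$ substrings, so $|T|\le Kq^{19}$. ∎

### Proof of Lemma 4

Every suffix of $y^*$ has $\omega_t\ge1$. Suppose $w\ne y^*$, and put $\tau=\min\{q^{10t},\omega_t(w)/q^{4t}\}$.

Let $y$ be the longest proper suffix of $y^*$ with $\omega_t(y)\ge\tau$. Since $w$ qualifies, $y$ exists and ends with $w$. In the next step, Left probes the next longer suffix $cy$ of $y^*$. That suffix is $t$-rich, so it becomes secured. By the choice of $y$, either $cy=y^*$ or $\omega_t(cy)<\tau$.

Repeat with $cy$ in place of $w$. If $y^*$ were not reached in four steps, we would obtain suffixes of $y^*$ with $\omega_t$ less than $q^{10t}$, $q^{6t}$, $q^{2t}$ and $q^{-2t}$ in turn. The last is impossible. ∎

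### Proof of Lemma 5

Every substring of $u$ is in $F$, so it suffices to show that the required string is submitted. Put $b=a^*+1$, or $b=0$ if there is no poor pair.

If $b>a_{j-1}$, then $a^*=a_{j-1}$. Seed probes $u[a_{j-1}:e_{j-1}]\in V$ at level 1. By (3), and because $R_1=U$, this submits $u[a^*:e_j]$.

Otherwise, let $i\le j-1$ be the least index with $a_i\ge b$, and put $t^*=j-i$. By the definition of $b$,

$$u[a:e_l]\text{ is }(j-l)\text{-rich whenever } i\le l<j \text{ and } b\le a\le a_l. \tag{4}$$

In particular, $t^*\le H$. We proceed in three stages.

*Ascent.* We secure $u[a_{j-t}:e_{j-t}]$ at level $t$ for $t=1,2,4,\dots$, ending with $t=t^*$. Seed does this for $t=1$ in the first step.

Suppose it is done for some $t<t^*$, and let $t'=\min(2t,t^*)$. By (3), the string $y^*=u[a_{j-t'}:e_{j-t}]$ is reachable from $V$ in $t'-t\le t$ moves, so it lies in $Y_t$. By (4) and Lemma 4, it is secured at level $t$ within four steps. Its prefix $u[a_{j-t'}:e_{j-t'}]$ then lies in $P_t$, and Up probes that prefix at level $t'$ in the next step. By (4), this secures it at level $t'$.

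So after at most $1+5\lceil\log H\rceil$ steps, $u[a_i:e_i]$ is secured at level $t^*$.

*Reaching $b$.* If $i=0$, then $b=a_0=0$ and there is nothing to do. If $i\ge1$, then $a_{i-1}<b\le a_i$, so $u[b:e_i]$ is a suffix of $u[a_{i-1}:e_i]\in Y_{t^*}$. By (4) and Lemma 4, $u[b:e_i]$ is secured at level $t^*$ within four more steps.

*Descent.* Suppose $u[b:e_{j-t}]$ is secured at level $t$, where $2\le t\le t^*$. By (3), Down probes $u[b:e_{j-\lceil t/2\rceil}]$ at level $\lceil t/2\rceil$ in the next step. By (4), this secures it. So within $\lceil\log H\rceil$ steps, $u[b:e_{j-1}]$ is secured at level 1.

In the next step, Up probes this string at level 1, which submits $u[b:e_j]$. If $b>0$, then Seed submits $u[b-1:e_j]=u[a^*:e_j]$ one step later.

The total is at most $6\lceil\log H\rceil+7$ steps. ∎

### Proof of Lemma 6

*Validity.* In a new rule $(y,x)$, the string $yx$ is a prefix of a member of $C$, so both $y$ and $yx$ lie in $C$.

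A move from $w$ is determined by a suffix $y$ of $w$, a prefix $v$ of $y$, a value of $t$, the string $(yx)^-$, and a last letter. By (2), there are at most $q^7$ choices of $(yx)^-$ at each length. So $w$ has at most $\sigma(n+1)^4q^7\le q^8$ moves.

*Crossing a list.* We claim that every $y^*\in A(v,t)$ is reachable from $v$ in at most $r=\lfloor6t/7\rfloor$ new moves. Note that $r\ge1$, since $t\ge2$.

From the current proper prefix $y$ of $y^*$, move to the longest prefix $yx$ of $y^*$ that satisfies (2). One exists, because the one-letter extension qualifies. Either $yx=y^*$ or $\pi(yx)<\pi(y)/q^7$.

If $y^*$ were not reached in $r$ moves, the current prefix $y$ would satisfy $1\le\pi(y)<q^{6(t-1)-7r}$. This is impossible because $7r\ge6t-6$. The same moves are available from any string that ends with $v$.

*Progress.* We show by induction on $j$ that $u[0:e_j]$ has new distance at most $6j/7$.

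For $j=0$, the string lies in the old $V$ and in $F$, so it is still in $C$. For $j\ge1$ with no poor pair, Lemma 5 gives distance 0.

Otherwise take a poor pair $(a^*,l)$, and put $t=j-l$ and $v=u[a^*:e_l]$. By (3) and Lemma 5,

$$u[a^*:e_j]\in C\cap F\cap E_t(v).$$

In particular, $v\in C$. Since the pair is poor, $1\le|F\cap E_t(v)|<q^{6(t-1)}$, and hence $t\ge2$. Members of $F$ outrank all other strings, so $u[a^*:e_j]\in A(v,t)$.

Therefore $u[0:e_j]$ is reachable from $u[0:e_l]$ in at most $6(j-l)/7$ new moves. The induction hypothesis for $l$ completes the proof. ∎

### Proof of Theorem 1

*Success.* Assume the event of Lemma 2. By Lemma 3, no step fails. By Lemma 6, after $J$ phases every member of $F$ has distance at most $(6/7)^Jn<1$, and so lies in $C$. Since $|C|\le K$, we have $C=F$, and the final check succeeds.

*No wrong answers.* Suppose $|C|=K$ but $C\ne F$. A shortest member of $F\setminus C$ is a one-letter right extension of a member of $C$. It outranks every member of the nonempty set $C\setminus F$, so the final check fails.

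*Passes.* By Lemma 1, a step takes at most $\lceil19\log q/\log z\rceil=O(\rho)$ passes. There are $J(6\lceil\log H\rceil+7)=O(\log n\log h)$ steps. The final check is one more pass, which counts at most $\sigma K$ strings.

*Space and time.* We store $V$, $C$, the hash polynomial, and the strings counted during the current step. After the first guide, each rule is a member of $V$ together with a split point, so the rules take $O(nK)$ bits.

The sets $E_t(w)$, $Y_t$, $Q$ and $T$ are never stored. For $t\le H$, there are at most $q^{8H}\le q^8K^{4/3}$ sequences of $t$ moves from a string, and they can be enumerated depth-first. Membership, distinct counts and $\omega_t$ can therefore be computed by a constant number of nested enumerations. The marking in Lemma 1 is a depth-first traversal of depth at most $n$. During rebuilding, membership of a given string in $E_t(v)$ is decided by dynamic programming over its prefixes. All of this fits the stated bounds. ∎

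### Proofs of the corollaries

For Corollary 1, take $z=2$ and $K=\min(nW+1,|U|)$. Then $F$ contains the top-$k$ $n$-grams.

For Corollary 2, let the items be the alphabet and put $n=r$. Score a strictly increasing string by the support of its itemset, and score every other string by $-1$. This score is antitone. Apply Theorem 1 with $z=\lceil d^\delta\rceil$, for which $\rho=O(1)$ and $h\le r+2$. ∎

### An encoding for the lower bounds

Let $B$ be a power of two. We encode a sequence of digits from $\{0,\dots,B-1\}$ as follows. The $i$-th digit becomes a *token*: an opening bracket, then $i$ and the digit in fixed-width binary, then a closing bracket. A token has $O(\log(nB))$ letters. The *code word* is the concatenation of the tokens, padded with blanks to length $n$.

A *window* is a substring of a code word. It has at most $(n+1)^2$ possible locations, and it overlaps at most two tokens without containing them. If it contains a complete token, then its location is determined. The two further letters `#` and `%` serve as separators.

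### Proof of Proposition 1

Let $M=K^\gamma$, and let $B$ be the largest power of two with $(n+1)^2B^3\le K$. For large $n$, we have $B\ge K^{1/10}$. Put $r=\lceil10(\gamma+2)\rceil$ and $\Delta=B^r\ge Mn^6$.

*The dataset.* Write each of $X_1,\dots,X_D\in[\Delta]$ as $r$ digits, and define

$$Z_0=\varepsilon,\qquad Z_t=Z_{t-1}\,X_{t,1}\,Z_{t-1}\,X_{t,2}\cdots X_{t,r}\,Z_{t-1}.$$

We say that the digits of $X_t$ have height $t$. Take the largest $D$ for which the $(r+1)^D-1$ digits of $Z_D$ fit in a code word. Tokens have $O(\sqrt n)$ letters, so $D=\Theta_\gamma(\log n)$.

Choose independent uniform functions $\varphi_t:[\Delta]^{t-1}\to[\Delta]$, and define the true values by $X_t^*=\varphi_t(X_1^*,\dots,X_{t-1}^*)$. Sequence $t$ lists the code words of all $Z_D$ with $X_t=\varphi_t(X_1,\dots,X_{t-1})$. It separates them by `#` if $t$ is odd and by `%` if $t$ is even. The sequences arrive in the order $D,\dots,1$.

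A string common to all the sequences has no separator, so it is a window. Suppose it has at least two complete tokens, and let $t$ be the second largest of their heights, counted with multiplicity. Any two digits of height at least $t$ have a copy of $Z_{t-1}$ between them, so the window displays $X_1,\dots,X_{t-1}$ in full. Its presence in sequences $1,\dots,t$ then forces, in turn, all its complete tokens of height at most $t$ to carry the true digits.

Thus a common window has at most one free complete token and two partial tokens. There are therefore at most $(n+1)^2B^3\le K$ common strings, and all of them are in the top-$K$ list. The true code word is the only common string of length $n$, so the list reveals $X_D^*$.

*Pass elimination.* Give $\varphi_t$ to player $t$. In each round, players $D,\dots,1$ write $M$ bits each on a blackboard, in that order. One round simulates one pass. We claim that $D-1$ rounds predict $X_D^*$ with probability at most

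$$1/\Delta+(D-1)\sqrt{DM/\Delta}.$$

This is clear for $D=1$. For $D>1$, fix the protocol's coins, and let $\Pi$ be the first-round messages of players $D,\dots,2$. The value $X_1^*$ is independent of these players' inputs, and hence of $\Pi$.

The $\Delta$ subinstances $\Phi_x=(\varphi_t(x,\cdot))_{t\ge2}$ are independent, so $\sum_xI(\Phi_x;\Pi)\le DM$. By Pinsker's inequality and concavity, the law of $\Phi_{X_1^*}$ given $(\Pi,X_1^*)$ is, on average, within total variation distance $\sqrt{DM/\Delta}$ of uniform. Fix values of $(\Pi,X_1^*)$ for which the success probability minus this distance is at least its average.

Given $\Pi$, the players' inputs are still independent. Now take a uniform instance of depth $D-1$ and place it at $\Phi_{X_1^*}$. Each player privately samples the rest of their input from its conditional law given $\Pi$ and their own part, choosing arbitrarily if that part has probability zero. Player 1's messages can be computed from the blackboard. Running the remaining $D-2$ rounds gives a protocol for depth $D-1$ whose success probability is lower by at most $\sqrt{DM/\Delta}$. The claim follows by induction.

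Since $\Delta\ge Mn^6$, the bound is below $2/3$ for large $n$. So at least $D$ passes are needed. ∎

### Proof of Proposition 2

Let $B$ be the least power of two that is at least $4z(n+1)^4$. Let $g$ be the largest integer such that $3g$ tokens fit in a code word. If $g<2$, then $n/\log(zn)=O(1)$ and there is nothing to prove. Otherwise $g=\Theta(n/\log(zn))$. Put $K=(n+1)^2B^{2g+2}\le|U|$.

*The datasets.* Call digits $g+1,\dots,2g$ *central*. Any $2g$ consecutive tokens include all of them. Given a secret $s\in\{0,\dots,B-1\}^g$, call a window *admissible* in either of two cases:

- it has at most $2g$ complete tokens;
- it has $2g+i$ complete tokens for some $i\ge1$, and its first $i$ central digits agree with $s$.

There are at most $K$ admissible windows. An adversary will declare some windows to be *holes*. Let $\mathcal L$ be the set of admissible windows that contain no hole. It is closed under substrings.

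The dataset has two sequences. The first lists, separated by `#`, all strings of length at most $n$ that split at their `#` letters into members of $\mathcal L$. The second does the same with `%`.

A string has document frequency 2 exactly when it lies in $\mathcal L$, so the top-$K$ list determines $\mathcal L$. The score of any string is determined by at most $n$ questions about membership in $\mathcal L$. A pass therefore asks at most $nzK$ such questions.

*The adversary.* Suppose the algorithm makes $p$ passes, with $3p<g$. In pass $i$, every window that is asked about and has at least $2g+3i$ complete tokens becomes a hole, and the answer is no. All other questions are answered according to admissibility and the holes declared so far.

Later holes have too many tokens to occur in a window that has already been answered yes. So all answers agree with the final $\mathcal L$. The answers in pass $i$ depend only on the first $3i$ digits of $s$, and the questions depend only on the first $3(i-1)$.

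Choose a code word $u$ uniformly at random, and let $s$ be its central digits. Given the first $3(i-1)$ digits of $s$, a hole of pass $i$ occurs in $u$ with probability at most $B^{-2g-3}$. Hence $u$ contains a hole with probability at most

$$p\,n\,zK\,B^{-2g-3}\le z(n+1)^4/B\le1/4.$$

Draw two such code words $u$ and $u'$, conditionally independent given the same first $3p$ central digits. They produce the same questions, answers and holes. With probability at least $1/2-1/B>0$, neither contains a hole and their secrets differ. In that case $u$ belongs to $\mathcal L$ for the first secret but not for the second. The two datasets then have different top-$K$ lists, yet the algorithm gives the same output on both. Hence $p\ge g/3$. ∎
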